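\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\miss}{\mathrm{Miss}}
\newcommand{\actadd}{\mathsf{add}}
\newcommand{\actskip}{\mathsf{skip}}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\title{Memory Gating under a Miss Budget:\\ The Optimal Regret with Adaptive Contexts}
\author{Claude}
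\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A memory gate decides which facts about a user are stored. \citet{ji2026} model this task as linear apple tasting with delayed feedback. When a constant fraction of the feedback arrives within $O(\sqrt T)$ rounds, their optimistic gate has regret $\tilde O(T\epsilon\wedge d\sqrt T)$, where $T$ is the horizon, $d$ the dimension and $\epsilon$ the warm-start error. With high probability it also makes no \emph{miss}: it never skips a fact that the oracle would store. We determine how far the regret can be lowered by tolerating $M$ misses in expectation, for every $1\le M\le T$ and up to a factor $\mathrm{polylog}(T)$. Contexts may depend on the user's parameter and on past labels, as their analysis permits. For $\epsilon=1$, unit delay and $T\ge d^2$, the optimal regret is
\[
\tilde\Theta\Big(d\sqrt T\ \wedge\ \sqrt{dT}\,(T/M)^{1/4}\Big).
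\]
Thus, although there are only two actions, no learner beats $d\sqrt T$ with fewer than $T/d^2$ misses, and the familiar rate $\sqrt{dT}$ needs linearly many misses in high dimension. Our general formula covers every $\epsilon\le1$, every delay window and every censoring probability. The lower bound hides the true parameter among its own posterior samples. The matching algorithm is not computationally efficient in general.
\end{abstract}

\section{Introduction}

An agent with long-term memory must decide, fact by fact, what to keep. It can learn that a fact was useful only if it stored the fact, and only after a delay. \citet{ji2026} formalize this as contextual apple tasting with a linear utility model. Their algorithm, Warm-Start UCB, has regret $\tilde O(T\epsilon\wedge(d\sqrt T+md)/\kappa)$, where feedback arrives within $m$ rounds with probability $\kappa$.

At first sight the term $d\sqrt T$ is merely loose. A gate has two actions, and with immediate feedback two-armed linear contextual bandits admit regret $\tilde O(\sqrt{dT})$, even for adaptive contexts \citep{foster2020}. However, the proof of \citet{ji2026} contains a second guarantee. With high probability, Warm-Start UCB stores every fact that the oracle would store, so all of its regret comes from wasted storage. This matters for a memory system, since a superfluous entry can be deleted later while a discarded fact is lost. The regression-based algorithm behind the $\sqrt{dT}$ bound makes no such promise.

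We therefore ask how many facts must be lost in order to improve the regret. Call a round a \emph{miss} if the learner skips and the oracle adds. We characterize the best regret under every budget of $M\in[1,T]$ expected misses. Throughout, contexts are adaptive and have norm at most one, and $\epsilon\le 1$. Our contributions are the following.
\begin{itemize}
\item We prove a regret lower bound for all learners with a given miss budget (Theorem~\ref{thm:lower}). In the regime $\kappa=\Omega(1)$, $m=O(\sqrt T)$ of \citet{ji2026}, it shows that their rate $T\epsilon\wedge d\sqrt T$ cannot be improved as long as $M\le m\vee\epsilon^{-2}\vee T/d^2$. In particular, no sharper valid confidence bound can improve it.
\item We give an algorithm that matches the lower bound for all $T,d,\epsilon,m,\kappa$ and $M$, up to a factor $\mathrm{polylog}(T)$ (Theorem~\ref{thm:upper}). In the same regime, dividing the regret by a large factor $g$ costs $\tilde\Theta\big(g^2m+g^4(\epsilon^{-2}+T/d^2)\big)$ misses, until this number reaches $T$. The algorithm aggregates a countable family of experts and is not efficient.
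\item For gates that make no miss with high probability, the optimal regret is $\tilde\Theta\big(T\epsilon\wedge(d\sqrt{T/\kappa}+md\epsilon)\big)$ (Corollary~\ref{cor:nomiss}). At this endpoint our algorithm runs in polynomial time, and it improves the known dependence on $\kappa$ and on the delay.
\end{itemize}

\paragraph{Notation.} Let $[n]=\{1,\dots,n\}$. The symbols $\wedge$ and $\vee$ stand for minimum and maximum, and $u_+=u\vee0$. For a positive definite matrix $W$, set $\|x\|_W^2=x^\top Wx$. The letters $c$ and $C$ denote positive absolute constants, and $u\lesssim v$ means $u\le Cv$. We put $\iota=\log(eT)$. In our results, $\tilde O$ and $\tilde\Theta$ hide only constants and powers of $\iota$.

\section{Related Work}

\paragraph{Apple Tasting and Asymmetric Errors.} \citet{helmbold2000} introduced apple tasting and related it to the trade-off between false positives and false negatives in noiseless online classification; see also \citet{raman2024}. In the KWIK model a learner may abstain but may not err \citep{li2011}, and \citet{sayedi2010} trade mistakes against abstentions for noiseless labels. \citet{baharav2025} control a misclassification rate in a logistic model with i.i.d.\ contexts. We work in the noisy, delayed model of \citet{ji2026}, who prove an upper bound only. We know of no earlier result that shows a miss budget to raise the regret of this linear problem above $\sqrt{dT}$.

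\paragraph{Linear Bandits with Adaptive Contexts.} For contexts fixed in advance, layered confidence intervals give regret $\tilde O(\sqrt{dT})$ with two arms, and this is nearly optimal \citep{auer2002,chu2011}. For adaptive contexts, optimism gives $\tilde O(d\sqrt T)$ \citep{abbasi2011}, whereas online regression gives $\tilde O(\sqrt{dT}\wedge T^{3/4})$ \citep{abe1999,foster2020}. \citet{khamaru2021} and \citet{lattimore2023} show that an adaptive design can widen the confidence interval for one linear functional by a factor $\sqrt d$. A regret bound needs such uncertainty in a constant fraction of all rounds, and we obtain it from a different construction.

The closest work in technique is \citet{jin2026}, who shows that $K\le d$ adaptively chosen arms have minimax regret $\tilde\Theta(K^{1/4}\sqrt{dT})$ for $T\ge d^2$. That lower bound hides an arm correlated with the parameter inside a large menu, and it gives $\sqrt{dT}$ for two arms. Ours hides the parameter in time, and its strength comes from the miss constraint. Our experts are a variant of Jin's \emph{repair sequences}. We modify them to tolerate delay, and we aggregate them so as to bound the number of large errors, which a regret bound against the best expert does not control tightly enough.

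\paragraph{Delayed Feedback.} The censored conversion model is due to \citet{vernade2017,vernade2020}. Running several copies of a learner is a standard response to delay \citep{weinberger2002,joulani2013}. We use two copies, each working in batches.

\section{Problem Setup}\label{sec:setup}

\subsection{Interaction Protocol}

Fix integers $T,d\ge2$ and $m\in[T]$, and reals $\kappa,\epsilon\in(0,1]$. In round $t$ the learner sees a context $x_t\in\RR^d$ and picks $a_t\in\{\actadd,\actskip\}$, possibly at random. Write $A_t=\ind\{a_t=\actadd\}$. The utility of the fact is $\eta_t=\langle\theta^\star,x_t\rangle$ for an unknown $\theta^\star$. Given everything so far, a label $y_t\sim\mathrm{Bernoulli}(\eta_t)$ and a positive delay $D_t\sim\mathcal D$ are drawn independently. If $A_t=1$, the learner sees $y_t\ind\{D_t\le t'-t\}$ at the end of each round $t'>t$. If $A_t=0$, it learns nothing about $y_t$.

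\begin{assumption}\label{ass:model}
We have $\|x_t\|_2\le1$ and $\eta_t\in[0,1]$ for all $t$. The delays satisfy $\PP(D_t\le m)=\kappa$. The warm start satisfies $\|\theta^\star-\mu_0\|_{\Sigma_0}\le\epsilon$ with $\Sigma_0\succeq I$. The learner knows $T,m,\kappa,\epsilon,\mu_0$ and $\Sigma_0$.
\end{assumption}

The \emph{truncated label} $z_t=y_t\ind\{D_t\le m\}$ is Bernoulli with mean $\kappa\eta_t$. For an added fact it is known by the end of round $t+m$.

\begin{assumption}\label{ass:adaptive}
The context $x_t$ is produced by an arbitrary randomized rule. The rule may use $\theta^\star$ and all contexts, actions, labels and delays drawn before round $t$, whether or not the learner has seen them.
\end{assumption}

\begin{remark}
This is the model of \citet{ji2026} with unit feature norm, conditioned on their warm-start event. Their proof covers Assumption~\ref{ass:adaptive}, because for fixed $\theta^\star$ it only needs $x_t$ to be chosen before $(y_t,D_t)$. The assumption is natural here: what a user says next depends on the user's preferences and on which earlier facts mattered. Our lower bound uses this adaptivity, and it is not claimed for contexts fixed in advance.
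\end{remark}

\subsection{Learning Objective}

The oracle adds exactly when $\eta_t\ge\tau$, for a known threshold $\tau\in(0,1)$. The pseudo-regret of \citet{ji2026} and the number of misses are
\[
\regret(T)=\sum_{t=1}^T|\eta_t-\tau|\,\ind\big\{A_t\ne\ind\{\eta_t\ge\tau\}\big\},
\qquad
\miss(T)=\sum_{t=1}^T\ind\{A_t=0,\ \eta_t\ge\tau\}.
\]
An \emph{instance} consists of $\tau,\mu_0,\Sigma_0,\theta^\star,\mathcal D$ and a context rule that satisfy both assumptions. With suprema taken over instances, define
\[
\mathfrak R(M)=\inf\big\{\sup\EE[\regret(T)]:\ \text{learners with }\sup\EE[\miss(T)]\le M\big\}.
\]
To state its value, let $\rho=\epsilon\wedge d/\sqrt{\kappa T}$ and $T_m=T\wedge md$. For $M>0$, put
\begin{equation}\label{eq:psi}
k_1(M)=1\vee\Big(\rho\sqrt{\kappa M}\wedge\frac Mm\Big),\qquad
k_2(M)=1\vee\Big(d\wedge\frac Mm\Big),\qquad
\Psi(M)=\frac{T\rho}{\sqrt{k_1(M)}}+\frac{T_m\epsilon}{\sqrt{k_2(M)}}.
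\end{equation}
Note that $k_1(M)\le k_2(M)\le d\wedge T$ for $M\le T$, and that $k_i(uM)\le uk_i(M)$ for $u\ge1$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:model} and~\ref{ass:adaptive}, for every $M\in[1,T]$,
\[
c\,\Psi(M)\le\mathfrak R(M)\le C\iota^7\,\Psi(M).
\]
\end{theorem}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}. If $\kappa=\Omega(1)$ and $m=O(\sqrt T)$, the first term of $\Psi$ dominates, and $T\rho=\Theta(T\epsilon\wedge d\sqrt T)$ is the rate of Warm-Start UCB. So $\sqrt{k_1(M)}$ is the largest possible improvement on that rate. It equals one for $M\le m\vee\epsilon^{-2}\vee T/d^2$, and it reaches $g>1$ when $M=g^2m\vee g^4/(\kappa\rho^2)$. If $\epsilon=\kappa=m=1$ and $T\ge d^2$, then $k_1(M)=1\vee d\sqrt{M/T}$, which gives the formula in the abstract.

\section{Hard Instance Construction}\label{sec:lower}

In this section, we construct instances in which useful facts look like useless ones. A context that points in the direction of the true parameter is useful. A context that points in the direction of a \emph{posterior sample} of the parameter is typically useless, as long as the posterior is spread out. Given the past, the two contexts have the same distribution. This identity underlies the analysis of Thompson sampling \citep{russo2014}; here it is the environment that uses it. A learner that wants to keep the first context must keep all contexts of the second kind, and the posterior can stay spread out at radius $d/\sqrt{\kappa T}$ for all $T$ rounds.

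\paragraph{Phases and Runs.} The construction takes positive integers $k,n,b,p$ and a gap $\Delta>0$ with
\begin{equation}\label{eq:feasible}
knb\le T,\qquad kp\le d-1,\qquad \Delta\le\frac{\epsilon}{8\sqrt k}.
\end{equation}
Number the coordinates $0,\dots,d-1$. Let $\tau=1/2$, $\mu_0=e_0$ and $\Sigma_0=I$. The delay equals $m$ with probability $\kappa$ and $T+1$ otherwise. An added round $s$ therefore reveals $z_s$ at the end of round $s+m$, and nothing else.

There are $k$ consecutive \emph{phases}, each made of $n$ \emph{runs} of $b$ rounds. Each phase owns $p$ of the coordinates $1,\dots,d-1$, disjoint from those of other phases. It has a hidden vector $v$ supported on them, with $\|v\|_2\le1$. The parameter $\theta^\star$ is $e_0$ plus $2\Delta$ times the sum of the $k$ hidden vectors.

Each phase also has a hidden index $i^\star$. It equals $\infty$ with probability $1/2$ and equals each $i\in[n]$ with probability $1/(2n)$. The pairs $(v,i^\star)$ are independent across phases. For $i\le i^\star$, run $i$ picks a unit vector $u_i$ on the coordinates of the phase and shows, in all its rounds,
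\begin{equation}\label{eq:context}
x=\frac{1-\Delta}{2}e_0+\frac12u_i,\qquad\text{so that}\qquad
\eta=\frac12+\Delta\Big(\langle u_i,v\rangle-\frac12\Big).
\end{equation}
All other rounds show $e_0/2$ and cause no regret. By \eqref{eq:feasible}, Assumption~\ref{ass:model} holds and all utilities lie in $[1/4,3/4]$. We call run $i^\star$ \emph{planted}. In both families below $u_{i^\star}=v$, so a planted fact has utility $\tau+\Delta/2$.

\paragraph{Dense Family.} Draw $v$ uniformly from $\{\pm p^{-1/2}\}^p$, independently of $i^\star$. Let $Q_i$ be the distribution on this cube with
\[
Q_i(v')\propto\prod_s\big(\kappa\eta_s(v')\big)^{z_s}\big(1-\kappa\eta_s(v')\big)^{1-z_s}.
\]
The product is over the added rounds in the first $i-1$ runs of the phase, and $\eta_s(v')$ is the utility \eqref{eq:context} with $v'$ in place of $v$. Draw $u_i\sim Q_i$ afresh for $i<i^\star$, and set $u_{i^\star}=v$. We require
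\begin{equation}\label{eq:dense}
\kappa\Delta^2nb\le\frac{p^2}{4800},\qquad\text{and either}\quad b\le m\quad\text{or}\quad\kappa\Delta^2b\le\frac1{4800}.
\end{equation}
The first condition keeps the posterior spread out. The second prevents a run from being recognized through its own labels.

\paragraph{Sparse Family.} Take $p=n$ and $b=m$. Let $u_i$ be the $i$-th basis vector of the phase. Set $v=u_{i^\star}$ if $i^\star<\infty$, and $v=0$ otherwise.

\medskip
Each family is a mixture of valid instances and does not depend on the learner. In each, the learner must either add many useless facts or skip many planted ones.

\begin{lemma}\label{lem:tradeoff}
Let $X$ be the number of skipped rounds in planted runs. In either family, every learner satisfies
\[
\frac{4\,\EE[\regret(T)]}{3\,knb\Delta}+\frac{2\,\EE[X]}{kb}\ge\frac14 .
\]
\end{lemma}

Using more phases shrinks the gap as $\Delta\approx\rho/\sqrt k$, but it increases the number $kb\approx k(m+1/(\kappa\Delta^2))$ of planted rounds. Matching this number to the miss budget gives the lower bound.

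\begin{theorem}\label{thm:lower}
Let $M\in[1,T]$. Suppose that on every instance a learner satisfies $\EE[\miss(T)]\le M$, or that on every instance it satisfies $\PP(\miss(T)>M)\le1/10$. Then $\EE[\regret(T)]\ge c\,\Psi(M)$ on some instance with $\tau=1/2$.
\end{theorem}

The proofs are in Appendix~\ref{app:lower}.

\begin{remark}
Consider any gate that adds whenever an index is at least $\tau$. Suppose that on every instance, with probability at least $9/10$, the index is at least $\eta_t$ in all rounds. Then Theorem~\ref{thm:lower} applies with $M=1$. This includes Warm-Start UCB with confidence parameter $\delta\le1/10$ and any admissible regularization.
\end{remark}

\section{Algorithm and Analysis}\label{sec:upper}

In this section, we describe a gate that attains the lower bound. It starts from a valid confidence interval and halves its width repeatedly. Each halving is allowed more failures than the previous one.

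Cut the horizon into batches of $m$ rounds, the last possibly shorter. One copy of the algorithm plays the odd batches, and another plays the even batches. A copy then knows the truncated labels of all its earlier added rounds when its next batch starts. We describe one copy. Its batches are $B_1,B_2,\dots$, we write $B_{<r}=\bigcup_{r'<r}B_{r'}$, and all sums over rounds are restricted to this copy.

\subsection{Ridge Estimate and Widths}

Let $\alpha=\kappa/d$ and $V_t=\epsilon^{-2}I+\alpha\sum_{s\le t}A_sx_sx_s^\top$. Let $W_r$ be the value of this matrix just before batch $B_r$, and set
\[
\widehat\theta_r=W_r^{-1}\Big(\epsilon^{-2}\mu_0+\alpha\sum_{s\in B_{<r}}A_sx_sz_s/\kappa\Big).
\]
For $t\in B_r$, let $\widehat\eta_t$ be $\langle\widehat\theta_r,x_t\rangle$ clipped to the interval of radius $\epsilon$ around $\langle\mu_0,x_t\rangle$. Call the round \emph{stale} if $\det V_{t-1}>2\det W_r$, and \emph{fresh} otherwise.

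The algorithm has an input $M_0\in(0,T]$. Let $J^{\mathrm f}=\lfloor\log_4k_1(M_0)\rfloor$. Let $J^{\mathrm s}=\lfloor\log_4k_2(M_0)\rfloor$ if $T_m\epsilon>T\rho$, and $J^{\mathrm s}=J^{\mathrm f}$ otherwise. The width and depth of round $t$ are
\[
(w_t,J_t)=\begin{cases}\big(\rho\vee\|x_t\|_{W_r^{-1}},\ J^{\mathrm f}\big)&\text{if $t$ is fresh},\\ (\epsilon,\ J^{\mathrm s})&\text{if $t$ is stale}.\end{cases}
\]
In both cases $\rho\vee\|x_t\|_{W_r^{-1}}\le w_t\le\epsilon$. With $\ell=100\iota$, define
\[
\gamma_{j,t}=2^{-j}w_t\quad(j=0,1,\dots),\qquad b_t=64m+\frac{\ell\,4^{J_t}}{\kappa w_t^2}.
\]

\subsection{Refining the Estimate}

Level $j$ tries to predict $\eta_t$ to accuracy $4\gamma_{j,t}$. It has one expert for each $h\in\mathbb Z^T$. As in \citet{jin2026}, an expert shifts the ridge estimate according to a list of repairs. With $c_s(h)=2^{-j}h_sx_s/w_s$, its prediction $f_{j,t}(h)$ in round $t\in B_r$ is
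\begin{equation}\label{eq:expert}
\Big\langle x_t,\ \widehat\theta_r+W_r^{-1}\Big(\frac12\sum_{s\in B_{<r}}c_s(h)+\sum_{s\in B_r,\,s\le t}c_s(h)\Big)\Big\rangle,
\end{equation}
clipped to $[0,1]$. An expert keeps only half of each repair once the batch ends. This lets the analysis handle repairs that are correlated with labels still in transit.

The initial weights are the probabilities $\pi_{j,1}(h)=\big(\frac{T-1}{T+1}\big)^TT^{-\|h\|_1}$. Let $\psi(u)=\sign(u)\big(1\wedge(|u|-2)_+\big)$. The forecast $\widehat y_{j,t}$ is the smallest point of $[0,1]$ at which
\begin{equation}\label{eq:root}
\sum_h\pi_{j,r}(h)\,\psi_{j,t}(h)=0,\qquad\text{where}\quad
\psi_{j,t}(h)=\psi\Big(\frac{f_{j,t}(h)-\widehat y_{j,t}}{\gamma_{j,t}}\Big).
\end{equation}
Such a point exists, since the sum is continuous in the forecast, nonnegative at $0$ and nonpositive at $1$. Each expert bets on the direction in which it disagrees with the forecast, and the forecast balances the bets, as in defensive forecasting \citep{vovk2005}. Because $\psi$ vanishes on $[-2,2]$, an expert of accuracy $\gamma_{j,t}$ never bets in the wrong direction.

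\subsection{Gating Rule}

\begin{algorithm}[t]
\caption{Gating under a Miss Budget (one of two copies)}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $M_0\in(0,T]$, threshold $\tau$, and the known quantities of Assumption~\ref{ass:model}
\FOR{$r=1,2,\dots$}
\FOR{$t\in B_r$}
\STATE Observe $x_t$ and compute $\widehat\eta_t$, $w_t$ and $J_t$
\IF{$|\widehat\eta_t-\tau|>5\iota w_t$}
\STATE Call the round \emph{screened} and set $q_t\leftarrow\ind\{\widehat\eta_t>\tau\}$
\ELSE
\STATE Let $j_t$ be the least $j\in\{0,\dots,J_t-1\}$ with $|\widehat y_{j,t}-\tau|>4\gamma_{j,t}$, or $J_t$ if there is none
\STATE Set $q_t\leftarrow1$ if $j_t<J_t$ and $\widehat y_{j_t,t}>\tau$. Otherwise set $q_t\leftarrow4^{j_t-J_t}$
\ENDIF
\STATE Play $\actadd$ with probability $q_t$
\ENDFOR
\STATE Once the labels of $B_r$ are known, compute $\widehat\theta_{r+1}$ and update all levels by \eqref{eq:update}
\ENDFOR
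\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} descends through the levels until one of them separates the fact from the threshold, in the manner of \citet{auer2002}. Say that round $t$ \emph{visits} level $j$ if it is not screened, $j\le j_t$ and $j<J_t$. After a batch, level $j$ applies a truncated form of the Prod update \citep{cesa2007}:
\begin{equation}\label{eq:update}
S_{j,r}(h)=\sum_{t\in B_r\text{ visiting }j}\frac{\psi_{j,t}(h)}{b_t\gamma_{j,t}}\cdot\frac{A_t(z_t/\kappa-\widehat y_{j,t})}{q_t},
\qquad
\pi_{j,r+1}(h)\propto\pi_{j,r}(h)\Big(\frac12\vee\big(1+S_{j,r}(h)\big)\Big).
\end{equation}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0\ge1$ such that, on every instance and for every $M_0\in(0,T]$, the two copies of Algorithm~\ref{alg:main} together satisfy
\[
\EE[\miss(T)]\le C_0\iota^4M_0+\tfrac12,\qquad \EE[\regret(T)]\le C_0\iota^5\,\Psi(M_0).
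\]
In particular, for $M\in[1,T]$, the input $M_0=M/(2C_0\iota^4)$ gives $\EE[\miss(T)]\le M$ and $\EE[\regret(T)]\lesssim\iota^7\Psi(M)$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. For $M_0=1$ all depths are zero, so no expert is used and the algorithm is a batched UCB rule. It can then miss only if a confidence interval fails. By Lemma~\ref{lem:confidence} this has probability at most $1/T$. Since $\Psi(1)=T\rho+T_m\epsilon$, we obtain the following.

\begin{corollary}\label{cor:nomiss}
Under Assumptions~\ref{ass:model} and~\ref{ass:adaptive}, a polynomial-time gate makes no miss with probability at least $1-1/T$ and has expected regret $\tilde O\big(T\epsilon\wedge(d\sqrt{T/\kappa}+md\epsilon)\big)$. Every gate that, on every instance, makes no miss with probability at least $9/10$ has worst-case expected regret $\Omega\big(T\epsilon\wedge(d\sqrt{T/\kappa}+md\epsilon)\big)$.
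\end{corollary}

\section{Conclusion and Future Work}

We characterized, up to logarithmic factors, the trade-off between regret and misses for linear memory gating with adaptive contexts. For $\kappa=\Omega(1)$ and $m=O(\sqrt T)$, Warm-Start UCB lies at one end of the optimal curve, and any substantial improvement in its regret must be paid for with lost facts. We leave open whether the interior of the curve can be reached in polynomial time. We also leave open how the curve changes when contexts may react to the gate's actions but not to the labels.

\appendix

\section{Missing Proofs from Section~\ref{sec:lower}}\label{app:lower}

For $\eta,\eta'\in[1/4,3/4]$, bounding the KL divergence by the $\chi^2$ divergence gives
\begin{equation}\label{eq:kl}
\mathrm{KL}\big(\mathrm{Bernoulli}(\kappa\eta)\,\|\,\mathrm{Bernoulli}(\kappa\eta')\big)\le\frac{\kappa(\eta-\eta')^2}{\eta'(1-\kappa\eta')}\le6\kappa(\eta-\eta')^2.
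\end{equation}
By Pinsker's inequality, a divergence of at most $1/200$ implies a total variation distance of at most $1/20$.

\subsection{Proof of the Trade-off}

\begin{proof}[Proof of Lemma~\ref{lem:tradeoff}]
Fix a phase. Condition on the learner's random seed and on everything drawn in earlier phases, including unrevealed labels. Earlier contexts vanish on the coordinates of this phase, so its pair $(v,i^\star)$ keeps its prior law. Write $\PP_i$ and $\EE_i$ for probability and expectation given also $i^\star=i$.

Let $H_i$ record the first $i-1$ runs of the phase: their contexts, their actions, and the labels $z_s$ of their added rounds. Let $s_i$ be the fraction of rounds skipped in run $i$, and let $\bar s=\frac1n\sum_{i=1}^n\EE_\infty[s_i]$.

\emph{Step 1: adding is costly when nothing is planted.} We claim that $\EE_\infty\langle u_i,v\rangle\le1/20$. In the sparse family this holds because $v=0$. In the dense family we use the usual hypercube argument \citep[Chapter~24]{lattimore2020}. Under $\PP_\infty$, contexts and actions are generated from the record by rules that do not involve $v$. Flipping one coordinate of $v$ changes each utility by $2\Delta/p$. By the chain rule, \eqref{eq:kl} and \eqref{eq:dense}, the two resulting laws of $(H_i,u_i)$ have divergence at most $24nb\kappa\Delta^2/p^2\le1/200$. Pairing each $v$ with its flip in coordinate $l$ gives $\EE_\infty[u_{i,l}v_l]\le1/(20p)$. Summing over $l$ proves the claim.

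Under $\PP_\infty$, the regret in run $i$ is at least
\[
b(1-s_i)\Delta\big(\tfrac12-\langle u_i,v\rangle\big)\ge b\Delta\big(\tfrac12-\langle u_i,v\rangle-\tfrac32s_i\big).
\]
Regret is nonnegative and $i^\star=\infty$ has probability $1/2$. Hence the expected regret $R'$ of the phase satisfies
\begin{equation}\label{eq:step1}
R'\ge\tfrac34\,nb\Delta\big(\tfrac3{10}-\bar s\big).
\end{equation}

\emph{Step 2: a planted run is skipped almost as often.} We claim that $\EE_i[s_i]\ge\EE_\infty[s_i]-1/20$ for $i\in[n]$. First, $(H_i,u_i)$ has the same law under $\PP_i$ and $\PP_\infty$. In the sparse family, the reason is that the first $i-1$ runs have utility $(1-\Delta)/2$ under both laws. In the dense family, $(v,H_i)$ has the same law under both, and by Bayes' rule the law of $v$ given $H_i$ is $Q_i$. Therefore $u_i$ has law $Q_i$ given $H_i$, whether it equals $v$ or is drawn afresh.

If $b\le m$, no label of run $i$ arrives before its last action. Then $s_i$ is a function of $(H_i,u_i)$, and the claim follows. Otherwise we are in the dense family and $\kappa\Delta^2b\le1/4800$. Fix $(H_i,u_i)$. Under $\PP_i$ the run has utility $(1+\Delta)/2$. Under $\PP_\infty$, given any value of $v$, its utility differs from this by at most $2\Delta$. By \eqref{eq:kl}, the two laws of the run have divergence at most $24b\kappa\Delta^2\le1/200$. Averaging the resulting total variation bound over $v$ proves the claim.

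Consequently the expected number $X'$ of planted skips in the phase satisfies
\begin{equation}\label{eq:step2}
X'=\sum_{i=1}^n\frac b{2n}\EE_i[s_i]\ge\frac b2\Big(\bar s-\frac1{20}\Big).
\end{equation}
Together, \eqref{eq:step1} and \eqref{eq:step2} give $4R'/(3nb\Delta)+2X'/b\ge1/4$. We finish by removing the conditioning and averaging over the $k$ phases.
\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $R$ be the expected regret under one of the two families. Some instance in the mixture has expected regret at least $R$. We first show that
\begin{equation}\label{eq:either}
kb\ge100M\ \text{ or }\ n\le4\qquad\Longrightarrow\qquad R\ge knb\Delta/100.
\end{equation}
Suppose $kb\ge100M$. Since $X\le\miss(T)\wedge kb$, either hypothesis on the learner gives $\EE[X]\le M+kb/10\le0.11\,kb$. Lemma~\ref{lem:tradeoff} then yields $R\ge0.0225\,knb\Delta$. Suppose instead that $n\le4$. Each planted skip costs $\Delta/2$, so $2\EE[X]/(kb)\le16R/(knb\Delta)$. The lemma then yields $R\ge\frac3{208}knb\Delta$. This proves \eqref{eq:either}.

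\emph{First term of $\Psi$.} Let $M'=400M\wedge T$ and $K=k_1(M')$. Then $1\le K\le d\wedge M'$ and $K\le400k_1(M)$. Use the dense family with
\[
k=\lfloor K\rfloor\wedge(d-1),\quad b=\Big\lfloor\frac{M'}K\Big\rfloor,\quad n=\Big\lfloor\frac T{kb}\Big\rfloor,\quad p=\Big\lfloor\frac{d-1}k\Big\rfloor,\quad\Delta=\frac\rho{300\sqrt K}.
\]
Since $\lfloor u\rfloor\ge u/2$ for $u\ge1$, we have
\[
K/2\le k\le K,\qquad M'/4\le kb\le M',\qquad T/2\le knb\le T,\qquad p\ge d/(4k).
\]
Thus \eqref{eq:feasible} holds. Next, $\kappa T\rho^2\le d^2$ gives
\[
\kappa\Delta^2nb\le\frac{\kappa\rho^2T}{300^2k^2}\le\frac{16p^2}{300^2}\le\frac{p^2}{4800}.
\]
By the definition of $K$, either $K\ge M'/m$ or $K\ge\rho\sqrt{\kappa M'}$. In the first case $b\le m$. In the second case $\kappa\Delta^2b\le\kappa\rho^2M'/(300K)^2\le1/4800$. So \eqref{eq:dense} holds. Finally, $M'=400M$ implies $kb\ge100M$, and $M'=T$ implies $n\le4$. By \eqref{eq:either}, $R\ge T\Delta/200\ge cT\rho/\sqrt{k_1(M)}$.

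\emph{Second term of $\Psi$.} Let $N=(d-1)\wedge\lfloor T/m\rfloor$, so that $N\ge1$ and $Nm\ge T_m/2$. Use the sparse family with
\[
k=N\wedge\lceil100M/m\rceil,\qquad n=p=\lfloor N/k\rfloor,\qquad b=m,\qquad\Delta=\frac\epsilon{8\sqrt k}.
\]
Then \eqref{eq:feasible} holds, $knb\ge T_m/4$ and $k\le101k_2(M)$. Also, either $kb\ge100M$ or $n=1$. By \eqref{eq:either}, $R\ge cT_m\epsilon/\sqrt{k_2(M)}$.

The larger of the two terms is at least $\Psi(M)/2$, which completes the proof.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:upper}}\label{app:upper}

Fix an instance and one copy of the algorithm. Let $\cF_t$ be generated by $x_t$ and by all contexts, actions, labels and delays of earlier rounds, from both copies. Everything that the algorithm computes in round $t$ before drawing $a_t$ is $\cF_t$-measurable. Let $\xi_t=z_t/\kappa-\eta_t$. Given $\cF_t$ and $a_t$, it has mean zero and variance at most $1/\kappa$. We have
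\begin{equation}\label{eq:ridge}
W_r(\widehat\theta_r-\theta^\star)=\epsilon^{-2}(\mu_0-\theta^\star)+\alpha\sum_{s\in B_{<r}}A_s\xi_sx_s.
\end{equation}
Since $\Sigma_0\succeq I$, we have $\|\mu_0-\theta^\star\|_2\le\epsilon$, so the first term on the right has $W_r^{-1}$-norm at most one. Lemma~\ref{lem:elliptical} gives
\begin{equation}\label{eq:potential}
\log\frac{\det V_T}{\det V_0}\le d\iota,\qquad\sum_t\alpha A_t\|x_t\|_{V_{t-1}^{-1}}^2\le2d\iota.
\end{equation}

\subsection{Proof of Valid Screening}

\begin{lemma}\label{lem:confidence}
Let $\cE$ be the event that $|\widehat\eta_t-\eta_t|\le5\iota w_t$ in all rounds of the copy. Then $\PP(\cE)\ge1-1/(2T)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:bernstein} to the vectors $A_sx_s$ and the noises $\kappa\xi_s\in[-1,1]$, with $\lambda=d$ and $\delta=1/(2T)$. Let $S$ and $H$ be the sum and the matrix of that lemma just before batch $B_r$. The conditional variances are at most $\kappa$ and $\epsilon\le1$, so $H\preceq dW_r$. Also $\log\det(H/d)\le d\iota$. The noise term in \eqref{eq:ridge} equals $S/d$, and
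\[
\|S/d\|_{W_r^{-1}}\le\frac{\|S\|_{H^{-1}}}{\sqrt d}\le\frac12+\frac2d\Big(\frac{d\iota}2+\log(2T)\Big)+2\log2\le2+2\iota.
\]
Hence $\|\widehat\theta_r-\theta^\star\|_{W_r}\le5\iota$ for all $r$, with probability at least $1-\delta$. Cauchy--Schwarz and $\|x_t\|_{W_r^{-1}}\le w_t$ give the claim, because clipping to an interval that contains $\eta_t$ cannot increase the error.
\end{proof}

\subsection{Existence of an Accurate Expert}

The repair step below follows \citet{jin2026}. The midpoint step is a form of covariance intersection \citep{julier1997}.

\begin{lemma}\label{lem:expert}
For each level $j$ there is a random $h^\star\in\mathbb Z^T$, with $h_t^\star$ measurable with respect to $\cF_t$, such that $|f_{j,t}(h^\star)-\eta_t|\le\gamma_{j,t}$ in every round of the copy and $\EE\|h^\star\|_1\le10\iota\,4^j$.
\end{lemma}

\begin{proof}
Set $h_t^\star=0$ in rounds of the other copy. In a round $t\in B_r$, write the parameter estimate in \eqref{eq:expert} as $\theta^\star+W_r^{-1}g$. Its prediction error before clipping is $e=x_t^\top W_r^{-1}g$. Start from $h_t^\star=0$, and subtract $\sign(e)$ from $h_t^\star$ as long as $|e|>\gamma_{j,t}$. Each step changes $\|g\|^2_{W_r^{-1}}$ by
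\[
-\frac{2\cdot2^{-j}|e|}{w_t}+\frac{4^{-j}\|x_t\|_{W_r^{-1}}^2}{w_t^2}\le-4^{-j}.
\]
So the procedure stops, and the accuracy and measurability claims hold.

Let $g_r=W_r(\widehat\theta_r-\theta^\star)+\frac12\sum_{s\in B_{<r}}c_s(h^\star)$ be the value of $g$ at the start of $B_r$. Put $\Phi_r=\|g_r\|_{W_r^{-1}}^2$, so that $\Phi_1\le1$. We follow the repairs and the labels of the batch separately, by defining
\[
g'=g_r+\sum_{s\in B_r}c_s(h^\star),\qquad
g''=g_r+2\alpha\sum_{s\in B_r}A_s\xi_sx_s,\qquad
U=W_r+2\alpha\sum_{s\in B_r}A_sx_sx_s^\top.
\]
The calculation above shows that
\begin{equation}\label{eq:repairs}
\|g'\|_{W_r^{-1}}^2\le\Phi_r-4^{-j}\sum_{s\in B_r}|h_s^\star|.
\end{equation}
Let $g''_s$ and $U_s$ be the partial sums that define $g''$ and $U$, taken through round $s$. Then $U_s\succeq U_{s-1}\succeq V_{s-1}$. Replace $U_s$ by $U_{s-1}$ and expand the square. The cross term has conditional mean zero, so
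\[
\EE\big[\|g''_s\|_{U_s^{-1}}^2\,\big|\,\cF_s,a_s\big]\le\|g''_{s-1}\|_{U_{s-1}^{-1}}^2+\frac{4\alpha^2}\kappa A_s\|x_s\|_{V_{s-1}^{-1}}^2.
\]
Summing over the batch and using $\alpha/\kappa=1/d$, we get
\begin{equation}\label{eq:labels}
\EE\|g''\|_{U^{-1}}^2\le\EE\Phi_r+\frac4d\,\EE\sum_{s\in B_r}\alpha A_s\|x_s\|_{V_{s-1}^{-1}}^2.
\end{equation}
By \eqref{eq:ridge}, the pair $(g_{r+1},W_{r+1})$ is the midpoint of $(g',W_r)$ and $(g'',U)$. The function $(g,W)\mapsto g^\top W^{-1}g=\max_x(2g^\top x-x^\top Wx)$ is jointly convex. Therefore $\Phi_{r+1}\le\frac12\|g'\|_{W_r^{-1}}^2+\frac12\|g''\|_{U^{-1}}^2$, however the repairs and the labels are correlated. Insert \eqref{eq:repairs} and \eqref{eq:labels}, sum over $r$, and apply \eqref{eq:potential}. This gives $\frac12\,4^{-j}\,\EE\|h^\star\|_1\le1+4\iota\le5\iota$.
\end{proof}

\subsection{Counting Forecast Errors}

Let $\cT_j$ be the set of rounds that visit level $j$ and have $|\widehat y_{j,t}-\eta_t|>4\gamma_{j,t}$.

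\begin{lemma}\label{lem:errors}
For every level $j$, we have $\EE\sum_{t\in\cT_j}1/b_t\le360\,\iota^24^j$.
\end{lemma}

\begin{proof}
Drop the index $j$ and fix a batch $B_r$. Sums over $t$ run over the rounds of $B_r$ that visit the level. Such rounds have $q_t\ge4^{j-J_t}$, so
\begin{equation}\label{eq:b}
\kappa q_tb_t\gamma_t^2\ge\ell,\qquad\sum_t\frac1{b_t}\le\frac1{64}.
\end{equation}
Let $\zeta_t=A_t(z_t/\kappa-\widehat y_t)/q_t$. Then $\EE[\zeta_t\mid\cF_t]=\eta_t-\widehat y_t$ and $|\zeta_t|\le1/(\kappa q_t)$. Also
\[
\EE[\zeta_t^2\mid\cF_t]=\frac{\eta_t/\kappa-2\eta_t\widehat y_t+\widehat y_t^2}{q_t}\le\frac1{\kappa q_t},
\]
because the numerator is convex in each of $\eta_t,\widehat y_t\in[0,1]$ and is at most $1/\kappa$ at the four corners. Split $S_r(h)=G(h)+N(h)$ into drift and noise, where
\[
G(h)=\sum_t\frac{\psi_t(h)(\eta_t-\widehat y_t)}{b_t\gamma_t}.
\]
By \eqref{eq:b} and $\gamma_t\le1$, the noise $N(h)$ is a sum of martingale differences that are bounded by $2/\ell$ and have conditional variances at most $|\psi_t(h)|/(\ell b_t)$. This holds for each fixed $h$. It also holds for the expert $h^\star$ of Lemma~\ref{lem:expert}, because $\psi_t(h^\star)$ depends only on the first $t$ entries of $h^\star$ and is $\cF_t$-measurable.

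\emph{Step 1: the accurate expert has almost the largest drift.} Write $G^\star=G(h^\star)$, $N^\star=N(h^\star)$ and $Y_r=\sum_t|\psi_t(h^\star)|/b_t$. If $\psi_t(h^\star)\ne0$, then $\eta_t-\widehat y_t$ has the same sign as $\psi_t(h^\star)$ and has magnitude at least $\gamma_t$. If $|\eta_t-\widehat y_t|>4\gamma_t$, then $|\psi_t(h^\star)|=1$. With \eqref{eq:b}, these two facts give
\begin{equation}\label{eq:drift}
\sum_{t\in\cT_j\cap B_r}\frac1{b_t}\le Y_r\le G^\star\wedge1,\qquad|G(h)|\le G^\star+\frac1{16}\quad\text{for all }h.
\end{equation}
Moreover, $\EE N^\star=0$ and $\EE[(N^\star)^2]\le\EE Y_r/\ell$.

\emph{Step 2: the normalizer grows more slowly.} Let $\chi=\sum_h\pi_r(h)\big(|N(h)|-\frac1{16}\big)_+$. Fix $h$ and condition on the history before the batch, which determines $\pi_r$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$, together with \eqref{eq:b}, gives $\EE e^{\pm\ell N(h)/2}\le e^{\ell/256}$. Since $u_+\le\frac2\ell e^{\ell u/2}$, it follows that
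\[
\EE\chi\le\frac4\ell\,e^{\ell/256-\ell/32}\le\frac1T.
\]
By \eqref{eq:root}, $\sum_h\pi_r(h)S_r(h)=0$. The normalizer in \eqref{eq:update} is therefore
\[
Z=1+\sum_h\pi_r(h)\big(-\tfrac12-S_r(h)\big)_+.
\]
By \eqref{eq:drift}, $|S_r(h)|\le G^\star+\frac18+(|N(h)|-\frac1{16})_+$. If $G^\star\le3/8$, this gives $Z\le1+\chi$. If $G^\star>3/8$, we use the zero mean of $S_r$ again and get
\[
Z\le1+\sum_h\pi_r(h)(-S_r(h))_+=1+\frac12\sum_h\pi_r(h)|S_r(h)|\le1+\frac23G^\star+\chi.
\]
In both cases,
\begin{equation}\label{eq:normalizer}
\log Z\le\log\Big(1+\frac23G^\star\Big)+\chi\le\log(1+G^\star)-\frac{G^\star}{3(1+G^\star)}+\chi\le\log(1+G^\star)-\frac{G^\star\wedge1}6+\chi.
\end{equation}

\emph{Step 3: the accurate expert gains weight.} For all $G\ge0$ and $N\in\RR$,
\begin{equation}\label{eq:scalar}
\log\Big(\frac12\vee(1+G+N)\Big)\ge\log(1+G)+N-\frac{G\wedge1}{12}-4N^2.
\end{equation}
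To see this for $N\ge-1/2$, put $u=N/(1+G)$. Then $\log(1+u)\ge u-u^2\ge N-|N|(G\wedge1)-N^2$, and $|N|(G\wedge1)\le(G\wedge1)/12+3N^2$. For $N<-1/2$, note that $u\mapsto\log(\frac12\vee u)$ is $2$-Lipschitz and that $2N\ge N-2N^2$.

Combining \eqref{eq:drift}, \eqref{eq:normalizer} and \eqref{eq:scalar}, and using $\ell\ge96$, we obtain
\[
\EE\log\frac{\pi_{r+1}(h^\star)}{\pi_r(h^\star)}\ge\Big(\frac1{12}-\frac4\ell\Big)\EE Y_r-\frac1T\ge\frac{\EE Y_r}{24}-\frac1T.
\]
Now sum over the at most $T$ batches. The final weight of $h^\star$ is at most one, and $\log(1/\pi_1(h))\le4+\iota\|h\|_1$ for every $h$. Lemma~\ref{lem:expert} then gives $\sum_r\EE Y_r\le24(5+10\iota^24^j)\le360\,\iota^24^j$. The claim follows from \eqref{eq:drift}.
\end{proof}

\subsection{Proof of the Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $k_1,k_2,\Psi$ for their values at $M_0$. At most $\log_4T\le\iota$ levels are ever visited. We first show that every round with $J_t\ge1$ satisfies
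\begin{equation}\label{eq:budget}
4^{J_t}b_t\lesssim\iota M_0,\qquad 2^{J_t}w_tb_t\lesssim\iota\Psi.
\end{equation}
For such a round $k_2\ge4$. Hence $k_2m\le M_0\wedge md\le T_m$, and so $\sqrt{k_2}\,m\epsilon\le\Psi$.

Suppose $J_t=J^{\mathrm f}$. Then $4\le4^{J_t}\le k_1\le k_2$ and $k_1^2\le\kappa\rho^2M_0$. Since $\rho\le w_t\le\epsilon$,
\[
4^{J_t}b_t\le64k_1m+\frac{\ell k_1^2}{\kappa\rho^2}\le(64+\ell)M_0,\qquad
2^{J_t}w_tb_t\le64\sqrt{k_1}\,m\epsilon+\frac{\ell k_1^{3/2}}{\kappa\rho}\le64\Psi+\frac{\ell T\rho}{\sqrt{k_1}}.
\]
Otherwise the round is stale, $4^{J_t}\le k_2$ and $T_m\epsilon>T\rho$. The last inequality forces $\rho=d/\sqrt{\kappa T}$ and then $m^2\epsilon^2\kappa>T$. Thus $k_2\le T/m\le m\kappa\epsilon^2$, which gives $b_t\le(64+\ell)m$. This proves \eqref{eq:budget} in both cases.

A round of $\cT_j$ has $j<J_t$. So \eqref{eq:budget} and Lemma~\ref{lem:errors} imply
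\begin{align}
\EE\sum_j|\cT_j|&=\sum_j4^{-j}\,\EE\sum_{t\in\cT_j}\frac{4^jb_t}{b_t}\lesssim\iota^4M_0,\label{eq:count}\\
\EE\sum_j\sum_{t\in\cT_j}\gamma_{j,t}&=\sum_j4^{-j}\,\EE\sum_{t\in\cT_j}\frac{2^jw_tb_t}{b_t}\lesssim\iota^4\Psi.\label{eq:cost}
\end{align}

\emph{Misses.} On the event $\cE$ of Lemma~\ref{lem:confidence}, every screened round agrees with the oracle. An unscreened round can be skipped only if $j_t<J_t$ and $\widehat y_{j_t,t}<\tau-4\gamma_{j_t,t}$. If that skip is a miss, then $t\in\cT_{j_t}$. Thus \eqref{eq:count} bounds the expected number of misses on $\cE$. Each copy's event fails with probability at most $1/(2T)$, and the two copies have $T$ rounds in total. Failures therefore add at most $1/2$ to the expectation.

\emph{Regret.} We always have $|\widehat\eta_t-\eta_t|\le2\epsilon$. A screened round therefore costs at most $2\epsilon$, and an unscreened round costs at most $(2+5\iota)\epsilon$. The complement of $\cE$ thus contributes $O(\iota\epsilon)$ to the expected regret. This is $O(\iota\Psi)$, since $k_2\le T_m$.

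Now work on $\cE$ and take an unscreened round $t$. If $j\le j_t$ and $t$ belongs to none of $\cT_0,\dots,\cT_{j-1}$, then
\begin{equation}\label{eq:gap}
|\eta_t-\tau|\le16\iota\,\gamma_{j,t}.
\end{equation}
For $j=0$, both $\eta_t$ and $\tau$ are within $5\iota w_t$ of $\widehat\eta_t$. For $j\ge1$, both are within $4\gamma_{j-1,t}$ of $\widehat y_{j-1,t}$.

If $t$ belongs to some $\cT_j$, apply \eqref{eq:gap} with the least such $j$. Suppose it belongs to none. If $j_t<J_t$ and $\widehat y_{j_t,t}>\tau$, then $\eta_t>\tau$ and the round costs nothing. Let $\cL$ be the set of unscreened rounds in which either $j_t=J_t$, or $j_t<J_t$ and $\widehat y_{j_t,t}<\tau$. In the first case $A_t=1$. In the second case $\eta_t<\tau$, because $t\notin\cT_{j_t}$. In either case \eqref{eq:gap} bounds the cost by $16\iota A_t\gamma_{j_t,t}$. So on $\cE$ the regret of the copy is at most
\begin{equation}\label{eq:decomposition}
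16\iota\bigg(\underbrace{\sum_j\sum_{t\in\cT_j}\gamma_{j,t}}_{\mathrm{(I)}}+\underbrace{\sum_{t\in\cL\text{ fresh}}A_t2^{-j_t}w_t}_{\mathrm{(II)}}+\underbrace{\sum_{t\in\cL\text{ stale}}A_t2^{-j_t}\epsilon}_{\mathrm{(III)}}\bigg).
\end{equation}
These terms are nonnegative, and we bound their unconditional expectations. Term (I) is covered by \eqref{eq:cost}. Membership of $t$ in $\cL$ is $\cF_t$-measurable, and $q_t=4^{j_t-J_t}$ on $\cL$. Hence, for $t\in\cL$,
\begin{equation}\label{eq:explore}
\EE[A_t4^{-j_t}\mid\cF_t]=4^{-J_t},\qquad\EE[A_t2^{-j_t}\mid\cF_t]\le2^{-J_t}.
\end{equation}

We next bound (II). In a fresh round, the eigenvalues of $W_r^{-1/2}V_{t-1}W_r^{-1/2}$ are at least one and have product at most two. So $V_{t-1}\preceq2W_r$, and \eqref{eq:potential} gives
\[
\sum_{t\text{ fresh}}A_tw_t^2\le T\rho^2+\Big(T\epsilon^2\wedge\frac{4d^2\iota}\kappa\Big)\le5\iota T\rho^2.
\]
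By Cauchy--Schwarz and \eqref{eq:explore},
\[
\EE[\mathrm{(II)}]\le\sqrt{T4^{-J^{\mathrm f}}}\sqrt{5\iota T\rho^2}\lesssim\sqrt\iota\,\frac{T\rho}{\sqrt{k_1}}.
\]

Finally we bound (III). A batch that contains a stale round more than doubles the determinant. By \eqref{eq:potential}, there are at most $2d\iota$ such batches, and hence at most $2\iota T_m$ stale rounds. Then \eqref{eq:explore} gives $\EE[\mathrm{(III)}]\le2\iota T_m\epsilon\,2^{-J^{\mathrm s}}$. This is at most $4\iota\Psi$ in both cases of the definition of $J^{\mathrm s}$.

Inserting the three bounds into \eqref{eq:decomposition} and adding the two copies gives $\EE[\regret(T)]\lesssim\iota^5\Psi(M_0)$. The last statement of the theorem follows from $\Psi(M/u)\le\sqrt u\,\Psi(M)$ for $u\ge1$.
\end{proof}

\section{Supplementary Lemmas}

\begin{lemma}[Lemmas 10 and 11, \citealt{abbasi2011}]\label{lem:elliptical}
Let $u_1,\dots,u_T\in\RR^d$ satisfy $\|u_t\|_2^2\le\lambda$, and put $V_t=\lambda I+\sum_{s\le t}u_su_s^\top$. Then
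\[
\sum_{t=1}^T\|u_t\|_{V_{t-1}^{-1}}^2\le2\log\frac{\det V_T}{\det V_0}\le2d\log\Big(1+\frac Td\Big).
\]
\end{lemma}

\begin{lemma}[Theorem 1, \citealt{faury2020}]\label{lem:bernstein}
Let $(\mathcal G_t)$ be a filtration. Suppose $u_t\in\RR^d$ is $\mathcal G_t$-measurable with $\|u_t\|_2\le1$. Suppose $\varepsilon_t\in[-1,1]$ is $\mathcal G_{t+1}$-measurable, with $\EE[\varepsilon_t\mid\mathcal G_t]=0$ and $\EE[\varepsilon_t^2\mid\mathcal G_t]=\sigma_t^2$. For $\lambda>0$, put $S_t=\sum_{s\le t}\varepsilon_su_s$ and $H_t=\lambda I+\sum_{s\le t}\sigma_s^2u_su_s^\top$. For every $\delta\in(0,1]$, with probability at least $1-\delta$, all $t$ satisfy
\[
\|S_t\|_{H_t^{-1}}\le\frac{\sqrt\lambda}2+\frac2{\sqrt\lambda}\log\frac{\det(H_t/\lambda)^{1/2}}\delta+\frac{2d\log2}{\sqrt\lambda}.
\]
\end{lemma}

\end{document}
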